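# Stochastic heavy ball as a double average: a short convergence proof for Polyak step size and Armijo line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shi and Gu (2026) proved that stochastic heavy ball (SHB) with Polyak step size (PS) or Armijo line search (ALS) converges, up to a noise term, for every momentum parameter $\beta\in[0,1)$. Their result covers strongly convex, convex and non-convex objectives. This note gives a shorter proof. The SHB iterates arise by averaging plain stochastic gradient steps twice, each time with weight $\sqrt\beta$. Two applications of the definition of convexity therefore reduce the analysis to one step without momentum. All three rates follow, with constants at least as good as the original ones. The same argument gives the accompanying almost sure results, including those for diminishing step sizes, where the momentum no longer needs to be summable.

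## 1 Introduction

The problem studied here is

$$
\min_{\theta\in\mathbb R^d}F(\theta)=\mathbb E_{x\sim p_x}f(\theta;x).
$$

From a fixed starting point $\theta_{-1}=\theta_0$ and independent samples $x_k\sim p_x$, the stochastic version of the heavy ball method (Polyak, 1964) computes

$$
\theta_{k+1}=\theta_k-\gamma_k\nabla f(\theta_k;x_k)+\beta(\theta_k-\theta_{k-1}),\qquad \beta\in[0,1). \tag{1}
$$

PS and ALS choose $\gamma_k$ from the current sample. For stochastic gradient descent (SGD), both rules have short analyses (Vaswani et al., 2019; Loizou et al., 2021). With momentum, the convex guarantee of Oikonomou and Loizou (2024) for the capped Polyak step restricts $\beta$. Zhang et al. (2026) handle every $\beta$ and both rules. Their main result consists of three expected rates, their Theorems 1–3.

Their proof, the only one we know, expands the momentum into a sum over all past gradients. It then needs two decoupling lemmas involving double sums, a weighted Cauchy–Schwarz inequality and an exchange of summations. The strongly convex case also needs two second-order recurrences, one of them to control the sign of the error.

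We avoid all of these steps by writing (1), with $b=\sqrt\beta$, as

$$
y_k=\theta_k-\frac{\gamma_k}{(1-b)^2}\nabla f(\theta_k;x_k),\qquad
z_{k+1}=bz_k+(1-b)y_k,\qquad
\theta_{k+1}=b\theta_k+(1-b)z_{k+1}.
$$

This is a discrete form of the first-order heavy ball system of Chen and Luo (2021); see also Wei and Chen (2024). It fits the present problem because the division by $(1-\sqrt\beta)^2$ cancels exactly the factor that Zhang et al. put in their step sizes. Thus $y_k$ is an ordinary Polyak step or half an ordinary Armijo step, and momentum enters only through convex combinations.

The note contributes the following (see also Table 1).

- It gives a self-contained proof of the three expected rates that never expands past gradients or estimates an inner product between gradient and momentum.
- It derives the almost sure theorems from the same argument, without a supermartingale convergence theorem.

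**Table 1.** Results proved here, numbered as in Zhang et al. (2026).

| Setting | Rate | Change from the original | Theorem |
|---|---|---|---|
| Strongly convex | $\mathcal O(\tau^k+\sigma^2)$ | $c>1/4$ suffices; contraction factor no larger | 1 |
| Convex | $\mathcal O(k^{-1}+\sigma^2)$ | $c>1/4$ suffices; constants no larger | 2 |
| Non-convex | $\mathcal O(k^{-1}+\delta)$ | constants no larger | 3 |
| Interpolation or strong growth | $\mathcal O(k^{-1})$ a.s. | $c>1/4$ suffices in the convex case | 4, 5 |
| Diminishing steps | $o(S_k^{-1})$ a.s. | momentum need not be summable | 6, 7 |

## 2 Preliminaries

### 2.1 The two step-size rules

Let $\theta^\star$ minimize $F$, and put $F^\star=F(\theta^\star)$. Suppose that $f^\star(x)=\inf_\theta f(\theta;x)$ is finite for almost every $x$. Write $f_k=f(\cdot;x_k)$, $f_k^\star=f^\star(x_k)$ and $g_k=\nabla f_k(\theta_k)$. Expectation given $x_0,\dots,x_{k-1}$ is denoted by $\mathbb E_k$.

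Given a cap $\gamma_{\max}>0$, we use the rescaled quantities

$$
b=\sqrt\beta,\qquad h_k=\frac{\gamma_k}{(1-b)^2},\qquad h_{\max}=\frac{\gamma_{\max}}{(1-b)^2}.
$$

In these units, the rules of Zhang et al. (2026) read as follows.

**SHB-PS.** For $c>0$,

$$
h_k=\min\left\{\frac{f_k(\theta_k)-f_k^\star}{2c\|g_k\|^2},\,h_{\max}\right\},
$$

with $h_k=h_{\max}$ if $g_k=0$.

**SHB-ALS.** For $c,\omega\in(0,1)$, the step $h_k$ is the first $h$ among $h_{\max},\omega h_{\max},\omega^2h_{\max},\dots$ such that

$$
f_k(\theta_k-2hg_k)\le f_k(\theta_k)-2ch\|g_k\|^2 .
$$

### 2.2 Assumptions and step-size bounds

The four assumptions are those of Zhang et al. (2026).

**Assumption 1 (Smoothness).** For almost every $x$, the gradient of $f(\cdot;x)$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** For almost every $x$, the function $f(\cdot;x)$ is convex.

**Assumption 3 (Finite optimal difference).** $\sigma^2:=\mathbb E_x[f(\theta^\star;x)-f^\star(x)]<\infty$.

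**Assumption 4 (Weak growth).** For some $\rho>0$, $\delta\ge0$ and all $\theta$,

$$
\mathbb E_x\|\nabla f(\theta;x)\|^2\le\rho\|\nabla F(\theta)\|^2+\delta .
$$

Under Assumption 1, $F$ is $L$-smooth and $\mathbb E_kg_k=\nabla F(\theta_k)$. For $\mu>0$, we call $F$ $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex.

Set $\kappa=1/c$ for PS and $\kappa=4\omega(1-c)$ for ALS, and define

$$
h_{\min}=\min\left\{h_{\max},\frac{\kappa}{4L}\right\},\qquad \gamma_{\min}=(1-b)^2h_{\min}.
$$

This is the same $\gamma_{\min}$ as in the original paper. The rules are used only through the following standard facts (Vaswani et al., 2019; Loizou et al., 2021), reproved in Appendix A.1.

**Lemma 1.** Under Assumption 1, both rules satisfy

$$
h_{\min}\le h_k\le h_{\max},\qquad h_k\|g_k\|^2\le\frac{f_k(\theta_k)-f_k^\star}{2c}.
$$

## 3 General convergence with standard PS and ALS

### 3.1 Averaging lemmas for the SHB dynamics

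Define the plain gradient step $y_k$ and the extrapolated point $z_k$ by

$$
y_k=\theta_k-h_kg_k,\qquad z_k=\frac{\theta_k-b\theta_{k-1}}{1-b}. \tag{2}
$$

**Lemma 2.** The iterates (1) satisfy $z_0=\theta_0$ and, for $k\ge0$,

$$
z_{k+1}=bz_k+(1-b)y_k,\qquad \theta_k=b\theta_{k-1}+(1-b)z_k. \tag{3}
$$

For SGD we have $y_m=\theta_{m+1}$, so the decreases $\Phi(\theta_m)-\Phi(y_m)$ of any function $\Phi$ telescope. The next lemma replaces this telescoping when there is momentum.

**Lemma 3.** Let $\Phi:\mathbb R^d\to[0,\infty)$ and $\ell\ge0$ be such that $\Phi+\frac\ell2\|\cdot\|^2$ is convex. Put

$$
\Delta_m=\Phi(\theta_m)-\Phi(y_m)-\frac\ell2\|y_m-\theta_m\|^2 .
$$

Then, on every sample path and for every $k\ge1$,

$$
\sum_{m=0}^{k-1}\Delta_m\le\frac{1+b}{1-b}\,\Phi(\theta_0).
$$

Both lemmas hold for arbitrary step sizes and are proved in Appendix A. We take $(\Phi,\ell)=(\|\cdot-\theta^\star\|^2,0)$ for convex objectives and $(\Phi,\ell)=(F-F^\star,L)$ for non-convex ones.

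### 3.2 Expected convergence rates

Each theorem in this section applies to both SHB-PS and SHB-ALS, for any $\beta\in[0,1)$.

**Theorem 1.** Let Assumptions 1–3 hold, let $F$ be $\mu$-strongly convex, and let $c>1/4$. Put

$$
\varepsilon=\mu\gamma_{\min},\qquad p=1-\mu h_{\min},\qquad
\tau=\frac{1+\beta-\varepsilon+\sqrt{(1+\beta-\varepsilon)^2-4\beta}}{2}.
$$

Then $p>0$, $0<\tau\le1-\varepsilon/(1-\beta)$, and

$$
\mathbb E\|\theta_k-\theta^\star\|^2\le\sqrt{\tau/p}\;\|\theta_0-\theta^\star\|^2\,\tau^k+\frac{2\gamma_{\max}}{\mu\gamma_{\min}}\sigma^2 .
$$

**Proof sketch.** The step from $\theta_k$ to $y_k$ contracts the expected squared distance by $p$, up to noise. Convexity turns (3) into two linear inequalities with nonnegative coefficients, and induction finishes the proof. Details are in Appendix B.1.

The original theorem assumes $c\ge1/2$ and has the same noise term. Its contraction factor $r$ is the larger root of $t^2-(1-\varepsilon)t+\varepsilon\beta$. At $t=\tau$ this polynomial equals $\beta(\tau-1+\varepsilon)\le0$. Hence $\tau\le r$, and the original statement follows.

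**Theorem 2.** Let Assumptions 1–3 hold and let $c>1/4$. Put $\lambda=2-\frac1{2c}$ and $\bar\theta_k=\frac1k\sum_{m=0}^{k-1}\theta_m$. Then

$$
\mathbb E[F(\bar\theta_k)-F^\star]\le\frac{(1-\beta)\|\theta_0-\theta^\star\|^2}{\lambda\gamma_{\min}k}+\left(\frac{2\gamma_{\max}}{\lambda\gamma_{\min}}-1\right)\sigma^2 .
$$

**Proof sketch.** Insert the one-step SGD estimate into Lemma 3 for the squared distance. Details are in Appendix B.2.

The original bound assumes $c>1/2$. It results from ours by replacing $\lambda$ with $2-1/c$, replacing $1-\beta$ with $1/(1+\beta)$, and multiplying the noise term by $\frac{k+1}{k(1-\beta^2)}$. None of these changes decreases the right-hand side.

**Theorem 3.** Let Assumptions 1 and 4 hold. Suppose that $\kappa\le4/\rho$ and

$$
0<\gamma_{\max}<\frac{(1-\sqrt\beta)^2}{4\rho L}\left(1-\rho+\sqrt{(1-\rho)^2+2\rho(1+\rho)\kappa}\right). \tag{4}
$$

Put

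$$
q=\frac{L\gamma_{\max}^2}{(1-\sqrt\beta)^2}+\frac{\gamma_{\max}-\gamma_{\min}}2,\qquad s_1=\frac{\gamma_{\max}+\gamma_{\min}}2-\rho q .
$$

Then $s_1>0$ and

$$
\frac1k\sum_{m=0}^{k-1}\mathbb E\|\nabla F(\theta_m)\|^2\le\frac{(1-\beta)(F(\theta_0)-F^\star)}{s_1k}+\frac{q\delta}{s_1}.
$$

**Proof sketch.** Insert the descent inequality into Lemma 3 for the objective gap. Details are in Appendix B.3.

The original hypotheses, $c\ge\rho/4$ for PS and $c>1-1/(\omega\rho)$ for ALS, each give $\kappa\le4/\rho$. The original conclusion bounds the minimum over $m$, has $1/(1+\beta)$ in place of $1-\beta$, and has the extra factor $\frac{k+1}{k(1-\beta^2)}$ on the noise term. It therefore follows from Theorem 3.

### 3.3 Almost sure convergence under interpolation and strong growth

When the noise terms vanish, the expected errors are summable. This gives the next two results (Appendix B.4).

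**Theorem 4.** In the setting of Theorem 2 with $\sigma^2=0$, almost surely $F(\theta_k)\to F^\star$ and $F(\bar\theta_k)-F^\star=\mathcal O(1/k)$.

**Theorem 5.** In the setting of Theorem 3 with $\delta=0$, almost surely $\nabla F(\theta_k)\to0$ and $\min_{0\le m<k}\|\nabla F(\theta_m)\|^2=\mathcal O(1/k)$.

## 4 Exact convergence with diminishing step sizes

The diminishing variants of Zhang et al. (2026), which follow Sebbouh et al. (2021), use deterministic schedules $\beta_k\in[0,1)$ and $\eta_k,\gamma_{\max,k}>0$. In (1), $\beta$ becomes $\beta_k$ and $\gamma_k=\eta_kt_k$. For PS,

$$
t_k=\min\left\{\frac{f_k(\theta_k)-f_k^\star}{c\|g_k\|^2},\,\gamma_{\max,k}\right\}.
$$

For ALS, $t_k$ is found by backtracking from $\gamma_{\max,k}$ with factor $\omega$ until $f_k(\theta_k-tg_k)\le f_k(\theta_k)-ct\|g_k\|^2$.

**Assumption 5.** The sequence $(\beta_k)_{k\ge1}$ is non-increasing, and

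$$
\gamma_{\max,k}\to0,\qquad \sum_k\eta_k\gamma_{\max,k}=\infty,\qquad \sum_k\eta_k^2\gamma_{\max,k}<\infty .
$$

Define

$$
S_k=\sum_{m=1}^k\eta_m\gamma_{\max,m},\qquad
w_m=\eta_m\min\left\{\gamma_{\max,m},\frac\kappa{2L}\right\},\qquad
\bar\theta_k^{\rm w}=\frac{\sum_{m=1}^kw_m\theta_m}{\sum_{m=1}^kw_m}.
$$

**Theorem 6.** Under Assumptions 1–3 and 5, both diminishing rules satisfy $F(\bar\theta_k^{\rm w})-F^\star=o(1/S_k)$ almost surely.

**Theorem 7.** Under Assumptions 1, 4 and 5, both diminishing rules satisfy $\min_{1\le m\le k}\|\nabla F(\theta_m)\|^2=o(1/S_k)$ almost surely.

**Proof sketch.** The two averaging weights need only have product $\beta_k$, so Lemma 3 extends to this setting. The steps are eventually deterministic, and the usual SGD estimates apply. Details are in Appendix C.

These statements contain the original Theorems 6 and 7 and their little-$o$ refinements. Three of the original hypotheses are not needed: summability of $\beta_k$, monotonicity of $\eta_k\gamma_{\max,k}$, and the lower bound on $c$ in the convex case. In particular, constant momentum is covered, a case that Zhang et al. leave open.

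## 5 Conclusion

With the scaling $(1-\sqrt\beta)^2$, an SHB iteration is an ordinary adaptive gradient step followed by two averages. The general convergence theorems for PS and ALS then follow from convexity and one-step estimates for SGD.

**Limitations and future work.** The constant-parameter results rely on this scaling, which is small when $\beta$ is close to one. They do not show acceleration over SGD. Treating the larger steps used in practice would require a further idea.

## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

Smoothness gives

$$
f_k(\theta_k-tg_k)\le f_k(\theta_k)-t(1-Lt/2)\|g_k\|^2 .
$$

Taking $t=1/L$ yields

$$
\|g_k\|^2\le2L\,(f_k(\theta_k)-f_k^\star), \tag{5}
$$

so the ratio in the PS rule is at least $1/(4cL)$. Taking $t=2h$ shows that ALS accepts every $h\le(1-c)/L$. Backtracking therefore returns either $h_{\max}$ or a value at least $\omega(1-c)/L$. This proves the bounds on $h_k$.

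The last inequality holds by definition for PS. For ALS, it follows from the acceptance test and $f_k\ge f_k^\star$. ∎

### A.2 Proof of Lemma 2

The second identity in (3) restates the definition of $z_k$, and $\theta_{-1}=\theta_0$ gives $z_0=\theta_0$. For the first identity, (1) with $\beta=b^2$ gives

$$
(1-b)(z_{k+1}-bz_k)=\theta_{k+1}-2b\theta_k+b^2\theta_{k-1}=(1-b)^2\theta_k-\gamma_kg_k=(1-b)^2y_k. \qquad ∎
$$

### A.3 Proof of Lemma 3

Fix $m$. The function $\Psi=\Phi+\frac\ell2\|\cdot-\theta_m\|^2$ is convex, and $\Delta_m=\Psi(\theta_m)-\Psi(y_m)$. By (3),

$$
\Psi(z_{m+1})\le b\Psi(z_m)+(1-b)\Psi(y_m),\qquad
\Psi(\theta_m)\le b\Psi(\theta_{m-1})+(1-b)\Psi(z_m).
$$

Adding these inequalities gives

$$
\Psi(z_{m+1})+b\Psi(\theta_m)+(1-b)\Delta_m\le\Psi(z_m)+b\Psi(\theta_{m-1}). \tag{6}
$$

Let

$$
V_m=\Phi(z_m)+b\Phi(\theta_{m-1})+\frac\ell2\|z_m-\theta_{m-1}\|^2\ge0 .
$$

The first two terms of (6) add up to $V_{m+1}$. Since $\theta_m$ lies on the segment from $\theta_{m-1}$ to $z_m$,

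$$
\|z_m-\theta_m\|^2+b\|\theta_{m-1}-\theta_m\|^2\le\|z_m-\theta_{m-1}\|^2,
$$

so the right-hand side of (6) is at most $V_m$. Thus $(1-b)\Delta_m\le V_m-V_{m+1}$. Sum over $m$ and use $V_0=(1+b)\Phi(\theta_0)$. ∎

## B Proofs for standard SHB-PS and SHB-ALS in Section 3

All expectations below are finite. Indeed, smoothness together with either Assumption 4, or Assumption 3 and (5), gives $\mathbb E_k\|g_k\|^2\le C(1+\|\theta_k\|^2)$. Each step size has a deterministic bound, so by induction $\theta_k,g_k,y_k,z_k$ are square integrable.

### B.1 Proof of Theorem 1

**One step without momentum.** This calculation follows the SGD analysis of Loizou et al. (2021). We allow $\mu=0$ in it, for later use in Theorem 2. Consider the three nonnegative quantities

$$
P_k=f_k(\theta_k)-f_k^\star,\qquad N_k=f_k(\theta^\star)-f_k^\star,\qquad
Q_k=f_k(\theta^\star)-f_k(\theta_k)+\langle g_k,\theta_k-\theta^\star\rangle .
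$$

Their conditional means satisfy

$$
\mathbb E_kP_k=F(\theta_k)-F^\star+\sigma^2,\qquad \mathbb E_kN_k=\sigma^2,\qquad \mathbb E_kQ_k\ge\frac\mu2\|\theta_k-\theta^\star\|^2 .
$$

With $\lambda=2-\frac1{2c}>0$, Lemma 1 gives

$$
\begin{aligned}
\|y_k-\theta^\star\|^2-\|\theta_k-\theta^\star\|^2
&=-2h_k(Q_k+P_k-N_k)+h_k^2\|g_k\|^2\\
&\le-h_k(2Q_k+\lambda P_k)+2h_kN_k\\
&\le-h_{\min}(2Q_k+\lambda P_k)+2h_{\max}N_k .
\end{aligned}
$$

Therefore

$$
\mathbb E_k\|y_k-\theta^\star\|^2\le(1-\mu h_{\min})\|\theta_k-\theta^\star\|^2-\lambda h_{\min}\bigl(F(\theta_k)-F^\star+\sigma^2\bigr)+2h_{\max}\sigma^2 . \tag{7}
$$

**The contraction factor.** Since $0<\mu\le L$ and $\kappa<4$, we have $0<p<1$. Hence $1+\beta-\varepsilon=2b+(1-b)^2p>2b$, so $\tau$ is real and $\tau>b\ge\beta$. The equation $\tau^2-(1+\beta-\varepsilon)\tau+\beta=0$ can be written in either of the forms

$$
(1-\tau)(\tau-\beta)=\varepsilon\tau,\qquad (\tau-b)^2=(1-b)^2p\tau .
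$$

The first gives $\tau<1$, and then $1-\tau=\varepsilon/(1-\beta/\tau)\ge\varepsilon/(1-\beta)$. With $s=\sqrt{p\tau}<1$, the second gives

$$
\tau=b+(1-b)s\ge s .
$$

**Induction.** Put

$$
R=\frac{2\gamma_{\max}\sigma^2}{\mu\gamma_{\min}},\qquad
e_k=\mathbb E\|\theta_k-\theta^\star\|^2-R,\qquad u_k=\mathbb E\|z_k-\theta^\star\|^2-R .
$$

Dropping the middle term of (7) gives $\mathbb E\|y_k-\theta^\star\|^2-R\le pe_k$. By (3) and convexity of the squared norm,

$$
u_{k+1}\le bu_k+(1-b)pe_k,\qquad e_{k+1}\le be_k+(1-b)u_{k+1}.
$$

Let $D=\|\theta_0-\theta^\star\|^2$ and $B=\tau D/s=\sqrt{\tau/p}\,D$, so that $pB=sD$ and $\tau D=sB$. We claim that $u_k\le D\tau^k$ and $e_k\le B\tau^k$. This holds at $k=0$ because $u_0=e_0\le D\le B$. If it holds at $k$, then

$$
u_{k+1}\le\bigl(b+(1-b)s\bigr)D\tau^k=D\tau^{k+1},\qquad
e_{k+1}\le\bigl(b+(1-b)s\bigr)B\tau^k=B\tau^{k+1}.
$$

The bound on $e_k$ is the theorem. ∎

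### B.2 Proof of Theorem 2

Apply Lemma 3 with $\Phi=\|\cdot-\theta^\star\|^2$ and $\ell=0$, and bound each $\mathbb E\Delta_m$ from below by (7) with $\mu=0$. After multiplication by $(1-b)^2$, this gives

$$
\lambda\gamma_{\min}\sum_{m=0}^{k-1}\mathbb E[F(\theta_m)-F^\star]\le(1-\beta)\|\theta_0-\theta^\star\|^2+k(2\gamma_{\max}-\lambda\gamma_{\min})\sigma^2 . \tag{8}
$$

Divide by $\lambda\gamma_{\min}k$ and use the convexity of $F$. ∎

### B.3 Proof of Theorem 3

Since $F$ is $L$-smooth, $F+\frac L2\|\cdot\|^2$ is convex. Lemma 3 therefore applies with $\Phi=F-F^\star$ and $\ell=L$. The descent inequality gives

$$
\Delta_m\ge h_m\langle\nabla F(\theta_m),g_m\rangle-Lh_m^2\|g_m\|^2 . \tag{9}
$$

Multiply by $(1-b)^2$ and compare $\gamma_m$ with the midpoint of $[\gamma_{\min},\gamma_{\max}]$:

$$
(1-b)^2\Delta_m\ge\frac{\gamma_{\max}+\gamma_{\min}}2\langle\nabla F(\theta_m),g_m\rangle-\frac{\gamma_{\max}-\gamma_{\min}}2\|\nabla F(\theta_m)\|\|g_m\|-\frac{L\gamma_{\max}^2}{(1-b)^2}\|g_m\|^2 .
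$$

Since $\|\nabla F(\theta_m)\|\,\mathbb E_m\|g_m\|\le(\mathbb E_m\|g_m\|)^2\le\mathbb E_m\|g_m\|^2$, Assumption 4 yields

$$
(1-b)^2\,\mathbb E_m\Delta_m\ge\frac{\gamma_{\max}+\gamma_{\min}}2\|\nabla F(\theta_m)\|^2-q\,\mathbb E_m\|g_m\|^2\ge s_1\|\nabla F(\theta_m)\|^2-q\delta .
$$

Lemma 3 now gives

$$
s_1\sum_{m=0}^{k-1}\mathbb E\|\nabla F(\theta_m)\|^2\le(1-\beta)(F(\theta_0)-F^\star)+kq\delta . \tag{10}
$$

To see that $s_1>0$, let $G(t)=(1+\rho)\kappa/4+(1-\rho)t-2\rho t^2$. For $t=Lh_{\max}$ we have $Lh_{\min}=\min\{t,\kappa/4\}$, so

$$
\frac{2Ls_1}{(1-b)^2}=\min\{2t(1-\rho t),\,G(t)\}.
$$

Condition (4) says that $t$ lies strictly between $0$ and the positive root of $G$. That root is at most $1/\rho$, because $G(0)>0$ and $G(1/\rho)=(1+\rho)(\kappa/4-1/\rho)\le0$. Both entries of the minimum are thus positive. Dividing (10) by $s_1k$ finishes the proof. ∎

### B.4 Proofs of Theorems 4 and 5

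Let $X_m=F(\theta_m)-F^\star$ for Theorem 4 and $X_m=\|\nabla F(\theta_m)\|^2$ for Theorem 5. By (8) or (10) and monotone convergence, $\mathbb E\sum_mX_m<\infty$. Hence $\sum_mX_m<\infty$ almost surely. On this event, $X_k\to0$ and $\frac1k\sum_{m<k}X_m=\mathcal O(1/k)$. This average bounds $F(\bar\theta_k)-F^\star$ in the first case and $\min_{m<k}X_m$ in the second. ∎

## C Proofs for diminishing step sizes in Section 4

### C.1 An auxiliary lemma

The value of $\beta_0$ has no effect on the iterates, so set $\beta_0=\beta_1$. In this appendix, fix any $b\in(\beta_1,1)$ and put

$$
a_k=\frac{\beta_k}{b}\in[0,1),\qquad h_k=\frac{\gamma_k}{(1-a_k)(1-b)} .
$$

Define $y_k$ and $z_k$ by (2), using these values of $b$ and $h_k$.

**Lemma 4.** If $(\beta_k)$ is non-increasing and $\Phi,\ell,\Delta_m$ are as in Lemma 3, then

$$
\sum_{m=0}^{k-1}\Delta_m\le\left(\frac1{1-a_0}+\frac b{1-b}\right)\Phi(\theta_0).
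$$

**Proof.** Since $a_mb=\beta_m$,

$$
(1-b)(z_{m+1}-a_mz_m)=\theta_{m+1}-(a_m+b)\theta_m+\beta_m\theta_{m-1}=(1-a_m)(1-b)y_m .
$$

Thus $z_{m+1}=a_mz_m+(1-a_m)y_m$, and still $\theta_m=b\theta_{m-1}+(1-b)z_m$. Apply the convex function $\Psi$ of Appendix A.3 to both averages, divide by $1-a_m$ and $1-b$ respectively, and add:

$$
\frac{\Psi(z_{m+1})}{1-a_m}+\frac{b\Psi(\theta_m)}{1-b}+\Delta_m\le\frac{\Psi(z_m)}{1-a_m}+\frac{b\Psi(\theta_{m-1})}{1-b}.
$$

Let

$$
V_m=\frac{\Phi(z_m)+\frac\ell2\|z_m-\theta_{m-1}\|^2}{1-a_m}+\frac{b\Phi(\theta_{m-1})}{1-b}\ge0 .
$$

The first two terms on the left add up to at least $V_{m+1}$, because $a_{m+1}\le a_m$. On the right, the coefficient of $\frac\ell2\|z_m-\theta_{m-1}\|^2$ is $\frac{b^2}{1-a_m}+b(1-b)\le\frac1{1-a_m}$, so that side is at most $V_m$. Summing $\Delta_m\le V_m-V_{m+1}$ proves the lemma. ∎

### C.2 Proofs of Theorems 6 and 7

**Summability.** The proof of Lemma 1, with $t$ in place of $2h$, gives $w_m\le\gamma_m\le\eta_m\gamma_{\max,m}$. The integrability argument of Appendix B therefore still applies. Since $\gamma_{\max,m}\to0$, the two bounds coincide for all large $m$. For those $m$, the step $h_m$ is deterministic and

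$$
w_m\le h_m\le\frac{w_m}{(1-a_0)(1-b)} .
$$

By Assumption 5, $\sum_mh_m^2<\infty$ and $W_k:=\sum_{m=1}^kw_m\sim S_k\to\infty$.

For Theorem 6, take $\Phi=\|\cdot-\theta^\star\|^2$, $\ell=0$ and $X_m=F(\theta_m)-F^\star$. For large $m$, convexity and (5) give

$$
\mathbb E_m\Delta_m=2h_m\langle\nabla F(\theta_m),\theta_m-\theta^\star\rangle-h_m^2\,\mathbb E_m\|g_m\|^2\ge2h_mX_m-2Lh_m^2(X_m+\sigma^2).
$$

For Theorem 7, take $\Phi=F-F^\star$, $\ell=L$ and $X_m=\|\nabla F(\theta_m)\|^2$. For large $m$, (9) gives

$$
\mathbb E_m\Delta_m\ge h_mX_m-Lh_m^2(\rho X_m+\delta).
$$

As $h_m\to0$, in both cases there is a constant $C$ such that $\mathbb E\Delta_m\ge\frac12w_m\mathbb EX_m-Ch_m^2$ for all large $m$. The finitely many earlier $\Delta_m$ are integrable, so Lemma 4 gives $\sum_mw_m\mathbb EX_m<\infty$. Hence, almost surely,

$$
T_n:=\sum_{m>n}w_mX_m\to0 .
$$

Fix a sample path on which this holds.

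**Convex rate.** For $k>n$, write $\bar\theta_k^{\rm w}=u+v$, where

$$
u=\frac{W_n\theta^\star+\sum_{m=n+1}^kw_m\theta_m}{W_k},\qquad v=\frac1{W_k}\sum_{m=1}^nw_m(\theta_m-\theta^\star).
$$

Convexity gives $F(u)-F^\star\le T_n/W_k$. By smoothness, Young's inequality and $\|\nabla F(u)\|^2\le2L(F(u)-F^\star)$,

$$
F(u+v)-F^\star\le F(u)-F^\star+\frac{\|\nabla F(u)\|^2}{2L}+L\|v\|^2\le\frac{2T_n}{W_k}+L\|v\|^2 .
$$

For fixed $n$ we have $\|v\|^2=\mathcal O(W_k^{-2})$. Thus $\limsup_kW_k(F(\bar\theta_k^{\rm w})-F^\star)\le2T_n$. Letting $n\to\infty$ proves Theorem 6.

**Non-convex rate.** For $k>n$ we have $(W_k-W_n)\min_{1\le m\le k}X_m\le T_n$. Thus $\limsup_kW_k\min_{1\le m\le k}X_m\le T_n$. Letting $n\to\infty$ proves Theorem 7. ∎

## D More related works

### D.1 Adaptive step sizes with momentum

The closest work is Zhang et al. (2026). The scaled step-size rules, the form of all seven theorems, condition (4), and the constants $q$ and $s_1$ come from that paper. None of its lemmas is assumed here. The one-step estimates in Appendix B are adapted from the momentum-free analyses of Vaswani et al. (2019) and Loizou et al. (2021). An expansion over past gradients, of the kind avoided here, also appears in the stability analysis of Lei et al. (2026).

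### D.2 Reformulations of the heavy ball method

Ghadimi et al. (2014) use the auxiliary point $(\theta_k-\beta\theta_{k-1})/(1-\beta)$. It also underlies the iterate moving average form of Sebbouh et al. (2021), which Oikonomou and Loizou (2024) combine with Polyak steps. That form has a single average. Its gradient is evaluated at $\theta_k$ but subtracted from the auxiliary point, which leaves a cross term to estimate.

Chen and Luo (2021) write the heavy ball flow as $\theta'=z-\theta$, $z'=\theta-z-\nabla F(\theta)/\mu$. Wei and Chen (2024) discretize this system with two equally weighted averages and an over-relaxed gradient, obtaining a deterministic accelerated method. Lemma 2 has the same structure, and we do not claim the change of variables as new. Our contribution is to match it to the scaled PS and ALS rules and to transfer one-step estimates through it by convexity. For non-convex $F$, this transfer uses the standard device of adding a quadratic to make the function convex.

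### D.3 Diminishing step sizes

Almost sure rates for SHB with deterministic steps were proved by Sebbouh et al. (2021) and, for constant momentum, by Liu and Yuan (2022). The diminishing PS and ALS steps are eventually deterministic, so Theorems 6 and 7 are close to those results. They are included because the averaging argument covers them with little extra work.
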